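# Time to steady state for fixed-priority real-time systems that discard late jobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long a probabilistic real-time system remembers its initial backlog. Tasks run on one core under preemptive fixed priorities, and an unfinished job is discarded at the next release of its task. Suppose that inter-arrival times are at most $D$, and that the stream of jobs is stationary and decorrelates within a time $\theta\ge D$. For periodic tasks with i.i.d. execution times, $\theta$ is the hyper-period. We prove that the expected effect of the initial backlog decays exponentially on the time scale $\theta$, with absolute constants, whatever the utilization and the number of tasks. With integer parameters, the schedule is exactly the steady one after time $O(\theta\log(2D/\varepsilon))$, with probability at least $1-\varepsilon$. Examples show that the factor $\log D$ is needed, that $\theta$ cannot be replaced by $D$, and that the result fails for EDF.

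## 1 Introduction

Deadline miss rates and response time distributions usually describe a system in its steady state. A simulation, a measurement campaign or a recovery from overload starts in some other state. One therefore needs to know how long that state affects the schedule.

Zagalo, Abdeddaïm, Bar-Hen and Cucu-Grosjean [1] address this for fixed-priority tasks with probabilistic execution and inter-arrival times. They bound the transient state by the first idle time. Their bound grows like $(1-\bar u)^{-2}$ as the mean utilization $\bar u$ approaches $1$, and gives nothing for $\bar u\ge1$. However, their model discards a late job at the next release of its task, while the backlog they analyse retains its demand. We ask how long the transient state lasts in the system that really discards.

Discarding does not erase the past at once. A delayed job delays a job of lower priority, which may be newer and may delay another in turn. With $n$ tasks, this can continue for about $n$ deadlines, and the processor need never be idle. Nevertheless, the transient state admits a bound involving neither $\bar u$ nor $n$.

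We consider one core, inter-arrival times at most $D$, and a stationary input with decorrelation time $\theta$ (Definition 1). We obtain:

- a bound $12De^{-t/(1000\theta)}$ on the expected largest difference in remaining work, at time $t\ge D$, between two copies of the system with different initial backlogs (Theorem 1);
- for integer parameters, exact agreement with the steady schedule after $O(\theta\log(2D/\varepsilon))$ time units with probability at least $1-\varepsilon$, and near-independence of response times that far apart (Propositions 2 and 3);
- a task set with $\bar u<1$ and $\theta=D$ whose transient state exceeds $D(\log_2D-1)$ (Proposition 4);
- a periodic task set whose transient state exceeds $\theta/2=D(D-1)/4$ (Proposition 5);
- two tasks with $\theta=D$ that need $\Omega(D^2)$ periods to forget their backlog under Earliest Deadline First (EDF) (Proposition 6).

The constants are not optimized. The gain over the elementary bound $nD$ is asymptotic.

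**Table 1: Main notations**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $D$ | bound on inter-arrival times | $U,L$ | upper and lower trajectories |
| $\theta$ | decorrelation time of the input | $\Delta(t)$ | distance between $U(t)$ and $L(t)$ |
| $x_k(t)$ | remaining work of task $\tau_k$ | $\sigma$ | coupling time |
| $I^x_k(a,b)$ | level-$k$ idle time in $(a,b)$ | $\tilde x$ | steady trajectory |

Section 2 reviews earlier results and Section 3 sets up the model. Section 4 compares schedules that receive the same jobs, and Section 5 proves the main theorem. Section 6 gives the lower bounds and Section 7 lists open questions.

## 2 Related work

Díaz et al. [2] show that the backlog of periodic tasks, observed once per hyper-period, is a Markov chain that converges when $\bar u<1$. The analysis in [1] adds an explicit time through a Brownian approximation. Both analyses retain late work. Chen et al. [3] model a task whose late jobs are dismissed by a finite Markov chain, and give ergodicity conditions under which its miss rate converges.

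The closest quantitative results proceed one priority level at a time and pay one period or deadline per task. This is the case for the simulation interval of Goossens and Devillers [4] and, with aborted jobs, for the enlarged interference window of Chen et al. [5]. In our setting that argument gives $nD$. Feasible deterministic schedules started empty are known to repeat from one hyper-period after the last offset; see the survey in [6]. Proposition 4 shows that this does not extend to an arbitrary initial backlog when late jobs are discarded. We know of no earlier convergence rate for discarding systems that is uniform in both the load and the number of tasks.

Comparing extreme initial states is the method of Loynes [7] and of Propp and Wilson [8]. Proposition 1 uses the tensorization of maximal correlation [9]. Lemma 1 is a version of the hitting bound for expander walks [10], proved with the decomposition of Rozenman and Vadhan [11]. The main new step is Lemma 5, which crosses arbitrarily many priority levels in time $O(\theta)$.

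## 3 Model

### 3.1 Tasks and jobs

Tasks $\tau_1,\dots,\tau_n$ are indexed by decreasing priority and scheduled preemptively on one core. Each job has a finite, non-negative execution time. Every bounded interval contains finitely many releases, and every interval $(t,t+D]$ contains a release of each task. Deadlines are implicit: a job still unfinished at the next release of its task is discarded. The release times and execution times of all jobs form the *input*.

Our main example is the *renewal model*. There the tasks are independent, and for each $k$ the pairs $(T_{k,l},C_{k,l})$ are i.i.d., where $C_{k,l}$ is the execution time of the $l$-th job of $\tau_k$ and $T_{k,l}$ is the inter-arrival time preceding it. This is the model of [1] with independent tasks and bounded inter-arrival times. Its mean utilization is $\bar u=\sum_k\mathbf E[C_{k,l}]/\mathbf E[T_{k,l}]$.

### 3.2 Decorrelation of the input

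Given $\theta\ge D$, let $\omega_j$ list the jobs released in $(j\theta,(j+1)\theta]$, with their tasks, execution times and release times relative to $j\theta$.

**Definition 1.** The input has *decorrelation time* $\theta$ if there are random variables $\xi_j$, $j\in\mathbb Z$, called phases, such that:

1. the sequence $(\xi_j,\omega_j)$ is stationary;
2. given $\xi_j$, the pair $(\omega_j,\xi_{j+1})$ is independent of $(\xi_i,\omega_i)_{i<j}$;
3. the operator $Pf(\xi)=\mathbf E[f(\xi_1)\mid\xi_0=\xi]$ satisfies $\|Pf\|_2\le\|f\|_2/10$ for every $f\in L^2(\pi)$ of mean zero, where $\pi$ is the law of $\xi_0$.

The system is *integer* if $D$, $\theta$ and all release and execution times are integers.

Definition 1 does not require independent tasks. For instance, take periodic tasks with fixed offsets whose vectors of execution times in successive hyper-periods are i.i.d. The hyper-period is then a decorrelation time, with constant phases. For harmonic periods this gives $\theta=D$.

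In the integer renewal model, $\theta$ can be found from the inter-arrival distributions alone, one task at a time. Let $g_k$ be the gcd of the possible inter-arrival times of $\tau_k$, and fix the residue of its release times modulo $g_k$. The *age* of a task is the time since its last release. An age is *admissible* if it is possible at time $0$ with this residue.

**Proposition 1.** In the integer renewal model, let $\theta\ge D$ be a common multiple of the $g_k$. Suppose that, for each task, the laws of its age at time $\theta$ from any two admissible ages at time $0$ are within $1/100$ in total variation. Then the stationary input has decorrelation time $\theta$. Every sufficiently large common multiple has this property.

*Proof.* Let $\xi_j$ be the vector of ages at time $j\theta$. Conditions 1 and 2 follow from stationarity and the renewal property.

Let $P_k$ be the transition operator of the age of $\tau_k$. It divides the oscillation $\max f-\min f$ by at least $100$. Its adjoint $P_k^*$ is a Markov operator, so it does not increase the oscillation. The eigenvalues of $P_k^*P_k$ on mean-zero functions are therefore at most $1/100$, and $P_k$ has norm at most $1/10$ there.

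The space $L^2(\pi)$ is an orthogonal sum of tensor products in which each factor consists either of constants or of mean-zero functions. The operator $P=\bigotimes_kP_k$ preserves each summand and has norm at most $1/10$ on each non-constant one. This is condition 3.

Finally, the age of $\tau_k$ observed every $g_k$ time units is a finite, irreducible, aperiodic chain on the admissible ages. This proves the last assertion. ∎

**Lemma 1.** Suppose that the input has decorrelation time $\theta$. For $1\le r\le m$, let $E_r$ be an event determined by $(\omega_j)_{p_r\le j<q_r}$, where $p_{r+1}=q_r+2$. Then
$$\mathbf P\Big(\bigcap_{r=1}^mE_r\Big)\le\prod_{r=1}^m\big(0.19+0.81\,\mathbf P(E_r)\big).$$
In particular, each event of probability at most $3/4$ contributes a factor at most $0.8$.

*Proof.* Let $\Pi$ be the projection of $L^2(\pi)$ onto the constants. By condition 3, $Q=\Pi+10(P-\Pi)$ has norm at most $1$, and $P=0.9\,\Pi+0.1\,Q$. Put
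$$M_rf(\xi)=\mathbf E[\mathbf 1_{E_r}f(\xi_{q_r})\mid\xi_{p_r}=\xi].$$
Then $\|M_r\|\le1$ by Jensen's inequality, and $\Pi M_r\Pi=\mathbf P(E_r)\Pi$. Hence $\|PM_rP\|\le0.81\,\mathbf P(E_r)+0.19$. By conditions 1 and 2, the probability of the intersection equals $\langle\mathbf 1,(PM_1P)\cdots(PM_mP)\mathbf 1\rangle$. ∎

### 3.3 Backlog trajectories

Let $x_k(t)$ be the remaining execution time of the current job of $\tau_k$, after any release at $t$. The level-$k$ idle time in $(a,b)$ is
$$I_k^x(a,b)=\int_a^b\mathbf 1_{\{x_1(t)=\dots=x_k(t)=0\}}\,dt,\qquad I^x_0(a,b)=b-a.$$
A *trajectory started at $s$* has an arbitrary initial value $x(s)\in[0,\infty]^n$ and satisfies, for $t>s$,
$$x_k(t)=\big(v-I^x_{k-1}(a,t)\big)^+.\tag{1}$$
Here $a$ and $v$ are the release time and execution time of the last job of $\tau_k$ released in $(s,t]$. If there is none, $a=s$ and $v=x_k(s)$.

Equation (1) determines the trajectory by induction on $k$. Its restriction to $[s',\infty)$ is a trajectory started at $s'$, and it is finite from time $s+D$ on.

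Trajectories that we compare always receive the same input. Inequalities between them are coordinatewise, and $\|\cdot\|_1$ is the sum of absolute values. Two trajectories *agree at level $k$* at time $t$ if their first $k$ coordinates are equal at $t$.

## 4 Comparison of trajectories

The results of this section hold for every realization of the input.

### 4.1 Order and distance

**Lemma 2.** Let $x$ and $y$ be trajectories defined from time $a$ on.

1. If $x(a)\le y(a)$, then $x\le y$ at all later times. Consequently $I^x_k\ge I^y_k$ on every later interval.
2. If they agree at level $k$ at time $a$, they do so forever. If $k<n$, they also agree at level $k+1$ from $a+D$ on.
3. If $x(a)\le y(a)$ and $I^y_k(a,b)>0$, they agree at level $k$ from $b$ on.

*Proof.* Item 1 and the first part of item 2 follow from (1) by induction on the level. Task $\tau_{k+1}$ has a release in $(a,a+D]$, after which (1) gives it the same value in both trajectories. For item 3, the first $k$ coordinates of $y$ vanish at some instant of $(a,b)$. So do those of $x\le y$, and item 2 applies. ∎

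**Lemma 3.** If $x(a)\le y(a)$ are finite, then for all $b>a$ and all $k$,
$$\|y(b)-x(b)\|_1\le\|y(a)-x(a)\|_1,\tag{2}$$
$$I_k^y(a,b)\ge I_k^x(a,b)-\|y(a)-x(a)\|_1.\tag{3}$$

*Proof.* Let $\delta_k=\sum_{i\le k}(y_i-x_i)\ge0$. Between releases, $\sum_{i\le k}x_i$ decreases at rate $1$ except when level $k$ is idle, and likewise for $y$. A release resets a non-negative term of $\delta_k$ to zero. Thus
$$0\le\delta_k(b)\le\delta_k(a)+I^y_k(a,b)-I_k^x(a,b).$$
This gives (3). Taking $k=n$ and using $I_n^y\le I_n^x$ gives (2). ∎

The next lemma uses the discarding policy. A difference between two trajectories outlives a deadline only by being passed to newer jobs, and this takes processor time.

**Lemma 4.** If $x(a)\le y(a)$ agree at level $k\ge0$, then
$$\|y(a+D)-x(a+D)\|_1\le I_k^y(a,a+D).$$

*Proof.* Only tasks $\tau_i$ with $i>k$ contribute. The current job of $\tau_i$ at time $a+D$ was released in $(a,a+D]$, with the same execution time in both trajectories. So $y_i(a+D)-x_i(a+D)$ is at most the service this job has received in $x$. These amounts of service sum to at most $I^x_k(a,a+D)=I^y_k(a,a+D)$. ∎

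### 4.2 Steady trajectory and coupling time

By Lemma 2, all trajectories started at or before $t-nD$ have the same value at $t$, which we call $\tilde x(t)$. This is the unique trajectory defined at all times. It is stationary under shifts by $\theta$ when the input is. The discarding system thus has a steady state at every utilization.

**Definition 2.** Let $L$ and $U$ be the trajectories started at time $0$ from $(0,\dots,0)$ and $(\infty,\dots,\infty)$. For $t\ge D$, put $\Delta(t)=\|U(t)-L(t)\|_1$. The *coupling time* is $\sigma=\inf\{t\ge D:\Delta(t)=0\}$.

Every trajectory defined from time $0$ on, including $\tilde x$, lies between $L$ and $U$. After $\sigma$, the schedule is therefore the steady one, whatever the initial backlog. Each job released after $\sigma$ has its steady response time, or is discarded exactly when it is discarded in $\tilde x$.

By Lemmas 2–4, $\sigma\le nD$, the function $\Delta$ is non-increasing, and $\Delta(D)\le D$.

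## 5 Duration of the transient state

Throughout this section, the input has decorrelation time $\theta$.

### 5.1 Crossing many levels at once

We alternate two effects. If two trajectories agree at a level with little idle time, Lemma 4 makes them close. If they are close, (3) forces them to agree at every level where the lower one has enough idle time. The levels are chosen by medians, so that both effects occur together with probability bounded below.

Put $a_j=13j\theta$ and $W_j=(a_j+D,a_j+11D)$ for $0\le j\le7$. Let $z^j$ be the trajectory started empty at $a_j$, and write $z=z^0$. Define
$$S_k=I_k^z(W_7),\qquad d_i=10^{1-i}D\quad(i\ge0).$$
Set $k_0=0$ and, for $i\ge1$,
$$k_i=\max\{k\in\{0,\dots,n\}:\mathbf P(S_k>d_i)\ge1/2\}.\tag{4}$$
The set is non-empty because $S_0=10D>d_i$. Whenever $k_i<n$,
$$\mathbf P(S_{k_i+1}\le d_i)>1/2.\tag{5}$$
For $i\ge1$ this follows from maximality, and for $i=0$ from $S_1\le10D=d_0$.

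**Lemma 5.** For every $i\ge0$ there is an event $G_i$, determined by $\omega_0,\dots,\omega_{101}$, with $\mathbf P(G_i)\ge1/4$ and the following property. Let $x(0)\le y(0)$ be any finite states that agree at level $\min(k_i+1,n)$. On $G_i$, at time $102\theta$, the trajectories $x$ and $y$ agree at level $k_{i+1}$ and are at distance at most $d_{i+1}$.

*Proof.* If $k_i=n$, then $x=y$ and the sure event will do. Otherwise put $k=k_i+1$ and
$$B=\{I_k^z(a_7,a_7+D)=0\}.$$
Note that $z\le x\le y$, and that $z^j\le z$ from time $a_j$ on.

*Case 1: $\mathbf P(B)\ge1/4$.* Take $G_i=B$. On $B$ we have $I_k^y(a_7,a_7+D)=0$. By Lemma 4, $x=y$ from time $a_7+D$ on.

*Case 2: $\mathbf P(B)<1/4$.* Let $Y_j=I_k^{z^j}(W_j)$ and take
$$G_i=\Big\{\min_{0\le j\le6}Y_j\le d_i\Big\}\cap\{S_{k_{i+1}}>d_{i+1}\}.$$

We first bound its probability. Outside $B$, Lemma 2(3) shows that $z^7$ and $z$ agree at level $k$ from $a_7+D$ on, so $Y_7=S_k$. By (5),
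$$\mathbf P(Y_7\le d_i)\ge\mathbf P(S_k\le d_i)-\mathbf P(B)>1/4.$$
The $Y_j$ have the same distribution, and $Y_j$ is determined by $\omega_{13j},\dots,\omega_{13j+10}$. Lemma 1 gives
$$\mathbf P\Big(\min_{0\le j\le6}Y_j>d_i\Big)\le0.8^7<1/4.$$
The second event defining $G_i$ has probability at least $1/2$ by (4). Hence $\mathbf P(G_i)\ge1/4$.

Now suppose that $G_i$ occurs. If $I_k^y(0,D)=0$, Lemma 4 gives $x=y$ from time $D$ on, and we are done. Otherwise, by Lemma 2(3), $z$ and $y$ agree at level $k$ from time $D$ on.

Choose $j\le6$ with $Y_j\le d_i$. Since $z^j\le y$, we have $I_k^y(W_j)\le d_i$. Cut $W_j$ into ten intervals of length $D$. In one of them, the level-$k$ idle time of $y$ is at most $d_i/10=d_{i+1}$. This interval starts at or after $D$ and ends before $a_7$. Applying Lemma 4 to $z$ and $y$ on it, and then (2), we get
$$\|y(t)-z(t)\|_1\le d_{i+1}\quad\text{for all }t\ge a_7.\tag{6}$$
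Since $z\le x\le y$, the same bound holds for $\|y(t)-x(t)\|_1$.

Finally, (3) and (6) give
$$I^y_{k_{i+1}}(W_7)\ge S_{k_{i+1}}-d_{i+1}>0.$$
By Lemma 2(3), $x$ and $y$ agree at level $k_{i+1}$ from time $a_7+11D\le102\theta$ on. ∎

### 5.2 A rate independent of the utilization

**Theorem 1.** Consider a single-core preemptive fixed-priority system that discards each unfinished job at the next release of its task. Suppose that inter-arrival times are at most $D$ and that the input has decorrelation time $\theta$. Then for all $t\ge D$,
$$\mathbf E[\Delta(t)]\le12D\exp\Big(-\frac t{1000\,\theta}\Big).\tag{7}$$

*Proof.* For $r\ge0$, let $G_i^r$ be the event $G_i$ shifted in time by $(104r+2)\theta$. It is determined by $\omega_{104r+2},\dots,\omega_{104r+103}$. Set $N_0=0$. Let $N_{r+1}=N_r+1$ if $G^r_{N_r}$ occurs, and $N_{r+1}=N_r$ otherwise.

We claim that $L$ and $U$ agree at level $k_{N_r}$ at time $104r\theta$, and that
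$$\Delta(104r\theta)\le d_{N_r}\quad\text{for }r\ge1.\tag{8}$$
For $r=0$ there is nothing to prove. Assume the claim for $r$, and write $i=N_r$. At time $(104r+2)\theta$, the two trajectories are finite and agree at level $\min(k_i+1,n)$, by Lemma 2(2). Their distance is at most $d_i$; for $r=0$ this follows from $\Delta\le D$. If $G_i^r$ occurs, Lemma 5 gives the claim for $r+1$. If it does not, the agreement and the distance bound persist, which again gives the claim.

Fix $m\ge1$ and a sequence $w\in\{0,1\}^m$ with $h$ ones. The event that $N_{r+1}-N_r=w_r$ for all $0\le r<m$ is an intersection of $m$ fixed events. The $r$-th is $G^r_i$ if $w_r=1$ and its complement otherwise, with $i=w_0+\dots+w_{r-1}$. Each complement has probability at most $3/4$. By Lemma 1, the intersection has probability at most $0.8^{m-h}$. Therefore
$$\mathbf E[10^{-N_m}]\le\sum_{h=0}^m\binom mh0.1^h\,0.8^{m-h}=0.9^m.$$

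Take $m=\lfloor t/(104\theta)\rfloor$. By (8) and the monotonicity of $\Delta$, we have $\mathbf E[\Delta(t)]\le10D\cdot0.9^m$. This also holds for $m=0$. Since $10/0.9<12$ and $\ln(10/9)/104>1/1000$, (7) follows. ∎

### 5.3 Exact steadiness and response times

For $\varepsilon\in(0,1)$, put
$$t_\varepsilon=\lceil1000\,\theta\ln(12D/\varepsilon)\rceil.$$

**Proposition 2.** For an integer system satisfying the assumptions of Theorem 1, $\mathbf P(\sigma>t_\varepsilon)\le\varepsilon$.

In the setting of Proposition 1, the system may also start from arbitrary admissible ages and an arbitrary backlog. For every integer $g\ge0$, the law of its whole trajectory after time $g\theta+t_\varepsilon$ is then within $\varepsilon+n\,100^{-g}$ of the steady law in total variation.

*Proof.* At integer times $t\ge D$, the value $\Delta(t)$ is an integer. Thus $\mathbf P(\Delta(t_\varepsilon)>0)\le\mathbf E[\Delta(t_\varepsilon)]\le\varepsilon$.

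For the second assertion, the age of each task at time $g\theta$ is within $100^{-g}$ of its stationary law. The input after $g\theta$ can therefore be coupled with a stationary input so that they differ with probability at most $n\,100^{-g}$. Apply the first assertion from time $g\theta$. It covers all backlogs at that time simultaneously. ∎

The second assertion includes a synchronous start, where all ages are zero. The number of tasks enters only through the time the arrivals themselves need to become stationary.

**Proposition 3.** Consider the steady state of an integer system satisfying the assumptions of Theorem 1, and an integer $g\ge0$. Let $E$ be an event determined by the releases and the schedule up to time $0$. Let $F$ be determined by the releases and the schedule after $g\theta+t_\varepsilon$. Then
$$|\mathbf P(E\cap F)-\mathbf P(E)\mathbf P(F)|\le\varepsilon+10^{-g}.$$

*Proof.* Let $F'$ be the event $F$ evaluated on the trajectory started empty at $g\theta$. By Proposition 2, $F$ and $F'$ differ with probability at most $\varepsilon$. Replacing $F$ by $F'$ thus changes the covariance by at most $\varepsilon$.

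The event $F'$ is determined by $(\omega_j)_{j\ge g}$, and $E$ by $(\omega_j)_{j<0}$. Put $f(\xi)=\mathbf P(F'\mid\xi_g=\xi)-\mathbf P(F')$. The covariance of $E$ and $F'$ equals $\mathbf E[\mathbf 1_E\,P^gf(\xi_0)]$, whose absolute value is at most $\|P^gf\|_2\le10^{-g}$. ∎

**Remark 1.** A simulation need not rely on the constant $1000$. It can run $L$ and $U$ together and detect when they meet. Running them from times $-\theta,-2\theta,-4\theta,\dots$ on one stationary input, until they coincide at time $0$, gives an exact sample of $\tilde x(0)$, as in [8]. For integer systems, (7) bounds the expected total length simulated by $O(\theta\log(2D))$.

## 6 Task sets with long transient states

### 6.1 The logarithm is needed

**Proposition 4.** For every $n\ge2$ there is a deterministic integer task set with $\theta=D=2^n$ and $\bar u<1$ such that $\sigma>D(\log_2D-1)$.

*Proof.* Give $\tau_k$ period $D$, execution time $c_k=2^{n-k}$, and releases at the times congruent to $c_k$ modulo $D$. Then $\bar u=1-1/D$. For $0\le m\le n$, let
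$$e_m=(0,\dots,0,c_{m+1},\dots,c_n).$$

Suppose that the state at a multiple of $D$ is $e_{m-1}$, with $1\le m\le n$, and measure time from that instant. Each $\tau_k$ with $k<m$ runs on $[c_k,2c_k)$, and together these intervals fill $[2c_m,D)$. Task $\tau_m$ runs its old job on $[0,c_m)$ and its new job on $[c_m,2c_m)$. Lower priorities receive no service, so the state one period later is $e_m$.

From $e_n=0$, every task runs on $[c_k,2c_k)$ and the state returns to $e_n$. The trajectories started from $e_0$ and $e_n$ thus still differ at time $(n-1)D$. ∎

**Example 1 (Dependent response times).** In this task set, let each job of $\tau_1$ independently overrun with probability $p\in(0,1)$, taking $D$ time units instead of $D/2$. After an overrun, $\tau_1$ occupies the whole of the next period. This restarts the sequence $e_1,e_2,\dots$ above.

A job of $\tau_n$ therefore has response time $1$ exactly when none of the preceding $n-1$ jobs of $\tau_1$ overran. For two jobs $h<n-1$ periods apart, these events have covariance
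$$(1-p)^{n-1+h}-(1-p)^{2n-2}>0.$$
So discarding does not make the response times of a task independent, contrary to [1, Remark 1]. This holds even for $p<2/D$, where $\bar u<1$.

For $p=1/n$ and $h=\lfloor n/2\rfloor$, the covariance tends to $e^{-3/2}-e^{-2}>0$. The factor $\log D$ is thus needed in Proposition 3 as well.

### 6.2 The decorrelation time is needed

**Proposition 5.** If $D$ and the release times are integers and all execution times are positive integers, then $\sigma\le D(D+2)$ for every input. For every integer $c\ge2$ there is such a system, deterministic and periodic, with $D=4c+1$, hyper-period $\theta=2cD$, and
$$\sigma>\theta/2=D(D-1)/4.$$

*Proof.* By time $(D+1)D$, the trajectories $L$ and $U$ agree at level $\min(n,D+1)$. Suppose that $n>D+1$. A level-$(D+1)$ idle instant $t\ge D$ would require $D+1$ jobs to be released and completed within $(t-D,t]$, which is impossible. Lemma 4 then gives $\Delta((D+2)D)=0$.

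For the lower bound, use the tasks of Table 2, in decreasing order of priority.

**Table 2: A task set with a quadratic transient state**

| Task | Period | Execution time | Release times |
|---|---|---|---|
| $\alpha$ | $D$ | $2c+1$ | multiples of $D$ |
| $\beta$ | $2c$ | $c$ | odd multiples of $c$ |
| $\gamma_j$, $j=1,\dots,c$ | $D$ | $1$ | $-j$ modulo $D$ |

Consider the interval $[(m-1)D,mD)$, with $2\le m\le c$. Relative to its start, $\alpha$ runs on $[0,2c+1)$, and $\beta$ is released at $c-m+1$ and $3c-m+1$. The first of these jobs receives $c-m$ units and is discarded. The second finishes at $D-m$. Hence, in both $L$ and $U$, exactly the last $m$ time units of the interval are left to the tasks $\gamma_j$.

We show by induction on $1\le m\le c$ that, at time $mD$, the tasks $\gamma_1,\dots,\gamma_{m-1}$ are pending in neither trajectory, while $\gamma_m$ is pending in $U$ only.

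For $m=1$, task $\alpha$ occupies all of $[0,D)$ in $U$. In $L$, task $\gamma_1$ is served on $[D-1,D)$.

For $m\ge2$, the first free time unit starts at $mD-m$, when $\gamma_m$ is released. Trajectory $L$ gives it to $\gamma_m$, while $U$ gives it to the pending job of $\gamma_{m-1}$. In both trajectories, the remaining units go to $\gamma_{m-1},\dots,\gamma_1$ as they are released. This completes the induction, and $\Delta(cD)>0$. ∎

### 6.3 The result fails for EDF

**Proposition 6.** For every positive multiple $D$ of $8$ there is an integer system of two tasks, with $\theta=D$ and $\bar u=1$, that has the following property under EDF with discarding. For two suitable initial backlogs, the laws of the state at time $mD$ are at total variation distance at least $1/2$ for every integer $m\le D^2/256$.

*Proof.* Put $h=D/2$. Both tasks have period $D$. The first has offset $0$ and independent execution times $h\pm1$, each with probability $1/2$. The second has offset $h$ and execution time $h$. EDF serves the jobs in order of release.

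Let $V_m$ be the remaining work of the second task at time $mD$. If $1\le V_m\le h-1$, no job is discarded in the next period, and $V_{m+1}=V_m\pm1$ with equal probabilities.

Start from $V_0=h/4$ or from $V_0=3h/4$. By Kolmogorov's inequality, the walk moves by $h/4$ within $m$ steps with probability at most $16m/h^2\le1/4$. The two laws of $V_m$ therefore give probability at least $3/4$ to the disjoint intervals $(0,h/2)$ and $(h/2,h)$, respectively. ∎

Under either fixed-priority order, the same two tasks have $\sigma\le2D$.

## 7 Future work

### 7.1 Sharp constants

For $\theta=D$, Propositions 2 and 4 show that the worst transient state has order $D\log D$ at fixed $\varepsilon$, but their constants are far apart. We have not determined the best constant, nor the worst case for every pair $(\theta,D)$.

### 7.2 Several cores

Lemma 2(3) relies on the fact that time is left to lower priorities only when all higher priorities are finished. Under global scheduling, one core may be free while a higher-priority job runs on another. Whether a bound like (7) holds there remains open.

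## 8 Conclusion

On one core, with fixed priorities, bounded inter-arrival times and late jobs discarded, the transient state has a bound that does not deteriorate as the utilization reaches or exceeds $1$. For a stationary input with decorrelation time $\theta$, the initial backlog is forgotten exponentially fast on the time scale $\theta$, for any number of tasks. With integer parameters, time $O(\theta\log(2D/\varepsilon))$ suffices to reach the steady schedule exactly, with probability at least $1-\varepsilon$, even if the processor is never idle.
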